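# Characterizing the Finite-Monoid Counter Systems on which Refinement and Acceleration Always Terminate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal properties of a counter system can be checked by refining its guards and passing the result to a reachability tool. We determine the systems on which such queries never fail. Our refinements may strengthen each guard separately, read parameters, and keep finite memory. For affine systems with the finite monoid property, we prove that flat acceleration terminates on every refinement exactly when the system is *piecewise one-counter*: traces that visit each state boundedly often split into boundedly many one-counter computations. For all Presburger systems with deterministic actions, the same condition is equivalent to Presburger definability of step-bounded reachability in every refinement. As a consequence, either hypothesis about reachability makes all of CTL and the μ-calculus computable. We also show that this consequence fails for finitely branching systems if only ordinary "until" queries are assumed solvable.

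**Index Terms:** Counter systems, acceleration, flattability, reachability, temporal properties.

## 1 Introduction

A Presburger counter system is a program over integer variables whose guards and actions are Presburger formulas. Reachability is undecidable for these systems, but tools based on loop acceleration often compute it exactly [3], [4]. Temporal properties are less well understood. Demri et al. [2] solve them under assumptions that constrain the order of transitions in every trace.

Acharya, Lakshmi and Komondoor [1] proposed to *refine* the system according to the property, and to use reachability analysis as a black box. Their aim was to bring temporal checking closer to the scope of reachability analysis. They give sufficient conditions for termination, and observe that a gap remains.

### 1.1 Problem statement

Refinement can destroy the success of a reachability tool. Acceleration terminates on every two-dimensional vector addition system with states [5], yet adding zero tests to its guards gives a Minsky machine. The method of [1] therefore raises two questions.

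1. On which systems does reachability analysis succeed for *every* refinement?
2. On those systems, can every temporal property be solved?

Our running example has counters $x,y$ and a parameter $n>0$. In control state $q_0$, it increments and decrements $x$ freely. When $x=n$ it may enter $q_1$, where it moves units between $x$ and $y$ in either direction. When $x=0$ it may reset $y$ and return to $q_0$.

This system is not trace-flattable. However, it moves along a line in each control state, and every round ends in the same state. A trace that visits each state at most $m$ times thus has $O(m)$ one-dimensional pieces. If the reset is removed, each round uses new lines and no such bound holds.

### 1.2 Contributions

- Our main result, Theorem 1, answers the first question for systems with deterministic actions. The structure just observed is necessary and sufficient for step-bounded reachability to be Presburger in every refinement. Under the finite monoid property, it is also necessary and sufficient for acceleration to terminate on every refinement. Necessity is the hard direction. The hypothesis supplies only *some* simple trace between two states, with a bound depending on the refinement. The conclusion constrains *all* traces of bounded multiplicity.
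- Theorem 2 shows that the gap cannot be closed in the original setting of [1]. There, branching need only be finite, and a refinement adds one state formula to all guards.
- Theorem 3 answers the second question positively for our refinements. It gives an algorithm that is sound on all systems with deterministic actions and terminates on the class of Theorem 1.

Section 2 fixes terminology. Sections 3–5 present the three theorems, and Section 6 discusses related work. Appendix A contains the detailed proofs.

## 2 Notation and Terminology

### 2.1 Counter systems and refinements

A *system* $M$ has states in $\mathbb Z^n$, with the control state as one coordinate. It has finitely many transitions $t$. Each has a Presburger guard $g_t$ and a rational affine action $f_t(x)=A_tx+b_t$ that maps $g_t$ into $\mathbb Z^n$. Presburger functions are piecewise affine, so this covers all Presburger systems with deterministic actions. Several transitions may be enabled at once. For a word $w$ of transitions, $f_w$ is the composed action and $A_w$ its matrix.

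$M$ has the *finite monoid property* if there are finitely many $A_w$. It has *bounded distortion* if there are a finite set $\mathcal A$ of rational matrices and constants $c_k$ such that, whenever $y$ is reachable from $x$ within $k$ steps, $\|y-Ax\|\le c_k$ for some $A\in\mathcal A$. The first property implies the second.

**Definition 2.1 (Refinement).** A refinement of $M$ adds a vector $p$ of integer parameters and a finite memory. It has finitely many transitions $(q,t,\phi,q')$, with $\phi$ Presburger. Such a transition leads from $(x,p,q)$ to $(f_t(x),p,q')$ when $x\in g_t$ and $\phi(x,p)$ holds.

A refinement is itself a system, and its refinements are refinements of $M$.

### 2.2 Traces and flattenings

A *trace* is a sequence of consecutive steps. Its *multiplicity* is the largest number of visits to a single state. The *step-bounded reachability relation* consists of the triples $(x,k,y)$ such that $y$ is reachable from $x$ in at most $k$ steps.

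A *loop of type* $(w,v)$ is a trace labelled by a power of $w$, starting in a state $x$ with $f_w(x)=x+v$, where $A_wv=v\ne0$. A trace is *$K$-flat* if it is a concatenation of at most $K$ single steps and loops with $|w|,\|v\|\le K$.

**Definition 2.2 (Flattable).** A system is flattable if, for some $K$, the endpoints of every finite trace are joined by a $K$-flat trace.

Under the finite monoid property this is the usual notion of global flattability [6]. Indeed, some power of $A_w$ is idempotent, so the corresponding power of $w$ eventually acts as a fixed translation. Fair acceleration terminates exactly when some flattening yields the whole reachable set [4], and parameters can store the initial state. So all refinements are flattable exactly when acceleration terminates on all reachability queries on all refinements.

### 2.3 Tracks

A *track* $\Theta$ is a strongly connected deterministic finite automaton over the transitions of $M$. Each state $q$ carries a nonzero integer vector $v_q$, and each edge carries an integer weight. A *placement* of $\Theta$ is a family of integer points $(y_q)$. For each edge $q\xrightarrow{t}q'$ of weight $j$, we require

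$$A_tv_q=v_{q'},\qquad f_t(y_q)=y_{q'}+jv_{q'}.$$

A trace *follows* the placement if it starts at some $y_q+hv_q$, with $h\in\mathbb Z$, and $\Theta$ reads its label from $q$. All its states then have this form, and $h$ changes by the edge weights. Thus $M$ behaves like an automaton with the single counter $h$.

One point $y_q$ determines a placement. Each *shift* $(y_q+hv_q)_q$ is again a placement.

**Definition 2.3 (Piecewise one-counter).** $M$ is piecewise one-counter if there is a finite set $\mathcal T$ of tracks with the following property. For each $m$ there is $K$ such that every finite trace of multiplicity at most $m$ splits into at most $K$ parts. Each part is a single step or follows a placement of a track in $\mathcal T$.

## 3 Until Properties

An "until" property is solved by a reachability query on a refinement. The following theorem says when all such queries succeed.

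**Theorem 1.** *For a system $M$ with deterministic actions, the following are equivalent.*

*(A) Every refinement of $M$ has a Presburger step-bounded reachability relation.*

*(B) $M$ has bounded distortion, and every refinement of $M$ is flattable.*

*(C) $M$ is piecewise one-counter.*

*Under the finite monoid property, the distortion condition can be omitted.*

### 3.1 Counting turns

Fix a finite set $\mathcal T$ of tracks, with $r$ automaton states in total. A pair $(\Theta,q)$ is *valid* at $x$ if $x=y_q$ in some placement of $\Theta$. This is a Presburger condition.

The refinement $M^{\mathcal T}$ remembers a list of at most $r$ valid pairs. On a step $t$, it advances each entry along its $t$-edge and deletes the entries that have none. If the list is then empty, it is *reset* to all pairs valid at the new state. The step is a *turn* if the first entry was deleted or the list was already empty. We use two facts.

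**(T1)** At most $r$ turns occur without a reset. A trace following a placement from $\mathcal T$ contains at most one reset, since afterwards its own pair stays in the list.

**(T2)** There are Presburger functions $\lambda,h$ on the states of $M^{\mathcal T}$, and a constant $c$, as follows. Steps other than turns preserve $\lambda$ and change $h$ by at most $c$. At most $c$ states share a value of $(\lambda,h)$.

For (T2), take the placement given by the first entry. Let $\lambda$ encode the track and the least shift of this placement in a definable well-order. Let $h$ be the counter value relative to that shift. For an empty list, let $\lambda$ encode the state and put $h=0$.

By (T1), $\mathcal T$ witnesses (C) exactly when, for each $m$, traces of multiplicity at most $m$ have boundedly many turns.

### 3.2 Outline of the proof

The implications (C)⇒(A)⇒(B) use classical facts about semilinear sets. For (B)⇒(C), we first find one finite set $\mathcal T$ that captures all long loops. In every refinement, reachable states are then joined by traces with boundedly many turns.

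Suppose that traces of bounded multiplicity can nevertheless turn arbitrarily often. We choose such traces so that they return regularly to a set of least possible dimension. They must contain recurring free choices. We then build a refinement that keeps these choices but bounds the motion along lines that too many traces share. If this refinement has cycles, a free choice opens a cycle into a spiral that needs unboundedly many turns. If it has none, linear programming removes all free choices. Both outcomes are contradictory. Appendices A.1–A.5 give the details.

## 4 Global Properties

For this section only, we allow relational actions with finite branching, as in [1].

**Theorem 2.** *There is a finitely branching Presburger counter system on which backward iteration computes $\mathbf E(\phi_1\,\mathbf U\,\phi_2)$ in finitely many steps for all Presburger $\phi_1,\phi_2$, but on which satisfiability of $\mathbf{EG}\,\phi$ is undecidable.*

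*Proof.* Fix a counter machine whose halting problem, on input $i$, is undecidable. A state consists of a level $n\ge0$, an input $i$, a clock, and a configuration of the machine. The input, clock and counters lie in $[0,n]$. There are three kinds of step:

- simulate one instruction and increment the clock, staying within the bounds;
- from a halting configuration, restart on input $i$ with clock zero;
- move to any state of smaller level.

If $\phi_2$ holds nowhere, the until property holds nowhere. Otherwise let it hold at level $n_0$. Every $\phi_1$-state above that level is found in one backward step, and only finitely many states lie at or below it.

An infinite trace eventually stays at one level, so it restarts infinitely often. Conversely, a halting computation gives a cycle at any large level. Hence $\mathbf{EG}(i=j)$ is satisfiable exactly when the machine halts on $j$. ∎

## 5 Algorithm for Full CTL and the μ-Calculus

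### 5.1 Approach

A μ-calculus formula with Presburger atoms gives the usual parity game on pairs of a state and a subformula [15]. Each move is a step of $M$ or leaves the state unchanged. Eve wins an infinite play if the largest priority seen infinitely often is even. A player who cannot move loses.

Given $\mathcal T$ and $K$, play this game over $M^{\mathcal T}$. Call a stretch ending with the next turn a *round*. Add a register for the largest priority in the current round, and a counter, initially zero, for each odd priority.

When a round with largest priority $p$ ends, reset the counters below $p$, and increment counter $p$ if $p$ is odd. Eve loses if a counter exceeds $K$. She wins all other plays with infinitely many turns. The remaining plays are judged as before. Call this game $G(\mathcal T,K)$.

For a set $Z$ of positions, consider the game stopped at the first turn. At that turn Adam wins exactly when a counter overflows or the new position lies in $Z$. Let $F(Z)$ be his winning set. This game has only one varying counter, so $F$ effectively preserves Presburger sets.

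**Algorithm 1.** Start with $X=Y=\emptyset$, and dovetail the following over all $(\mathcal T,K)$.

1. Iterate $F$ from $\emptyset$. If it stabilizes, add to $X$ the states whose initial position lies outside the result.
2. Do the same for the negated formula, adding states to $Y$.

Stop when $X\cup Y$ contains every state.

### 5.2 Correctness and termination

**Theorem 3.** *On every system with deterministic actions, $X$ under-approximates the solution and $Y$ under-approximates its complement. If the conditions of Theorem 1 hold, Algorithm 1 terminates with the exact solution.*

Both a needless overflow and a long iteration of $F$ would produce a trace of bounded multiplicity with too many turns. Appendix A.6 gives the proof.

### 5.3 Comparative discussion

The class of Theorem 1 contains every finite-monoid system whose trace labels lie in some $w_1^*\cdots w_k^*$. A long power of $w_i$ either repeats states or becomes a loop, and a loop follows a cyclic track. The class also contains our running example. It contains the system with actions $x'=x-1$ and $x'=x-2$, on which the algorithm of [1] diverges.

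The class excludes two freely interleaved loops on different unbounded counters. It also excludes the nested-loop example of [1]. In both cases, simple traces cannot be covered by boundedly many lines. Particular properties of such systems may still be easy. Theorem 1 shows that some refinement defeats acceleration.

We leave open whether the μ-calculus is computable when only plain reachability, without a step bound, is effectively Presburger in all refinements.

## 6 Related Work

Refinement, the use of step-indexed reachability, and the two growing approximations come from [1]. Acceleration and flattability were developed in [3]–[6]. The closest equivalences we know are those between Presburger reachability and flattability for vector addition systems, due to Leroux [7], and for priority vector addition systems, due to Guttenberg [8]. They concern a single system with restricted guards. We know of no earlier characterization of flattability under arbitrary Presburger refinement.

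Demri et al. [2] treat CTL* on flat systems and linear-time properties on trace-flattable ones. Chambart et al. [9] characterize and decide trace-flattability for a class of well-structured systems. Our condition permits arbitrary interleavings within a track, and cycles through several tracks.

Ramsey quantifier elimination [10], [11] derives liveness from a Presburger reachability relation. Together with refinement, it already gives CTL when all the required relations can be computed. It does not describe the systems on which they can be computed.

Theorem 2 resembles Mayr's undecidability results for lossy machines [12]. Algorithm 1 uses two known ideas: treating one-counter games through automata on words [17], and replacing parity by bounded counters [18]. Step 4 of Appendix A.5 is a time-varying form of controllability for linear behaviours [19].

## Appendix A: Proofs of Theorems

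### A.1 From (C) to (A)

**Lemma 4.** *Let $P_1,\dots,P_j\subseteq\mathbb Z^e\times\mathbb Z$ be Presburger. Let $W_\lambda$ be $(\mathbb Z,<)$ labelled by their fibres over $\lambda$. For a monadic second-order (MSO) formula $\psi(h,h',\bar X)$, the following set is effectively Presburger: the tuples $(\lambda,h,h',k)$ such that $\psi$ holds in $W_\lambda$ for some finite sets $\bar X$ of total size at most $k$.*

*Proof.* By quantifier elimination, $W_\lambda$ has a fixed period between boundedly many cut points, which are Presburger functions of $\lambda$. Add $h$, $h'$, and two existentially quantified cut points enclosing $\bar X$.

After a finite case distinction, $W_\lambda$ consists of two fixed periodic tails and a middle word $u_0w_1^{n_1}u_1\cdots w_l^{n_l}u_l$. Only the exponents vary, and they are Presburger functions of the cut points. By Büchi's theorem [13], the annotated middle words satisfying $\psi$ form an effectively regular language. By Parikh's theorem [14], their exponents and numbers of annotations form an effectively Presburger set. ∎

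Assume (C), and take a refinement with $m$ memory states. Its shortest traces project to traces of multiplicity at most $m$. They therefore split into boundedly many single steps and parts following placements.

Fix a placement and the parameters. The states following it form a graph on $\mathbb Z$ times a finite set. Its edges are Presburger and change the counter by bounded amounts. A trace of length at most $k$ exists exactly when the target is reachable within some set of at most $k+1$ vertices. Lemma 4 makes this Presburger, uniformly in the placement and parameters. Composing boundedly many such relations proves (A).

### A.2 From (A) to (B)

Write the step-bounded relation of $M$ as a finite union of linear sets. In one of them, let $P$ be the span of the periods with $k$-component zero.

$P$ contains no $(0,0,u)$ with $u\ne0$. Otherwise large coefficients would give arbitrarily many states reachable from one state within a fixed number of steps. Hence $y=Ax$ on $P$ for some rational matrix $A$. The other periods are used at most $k$ times in total, so $M$ has bounded distortion.

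Now take any refinement. Its distance function is Presburger. Refine it again, with a parameter $y$, to take the first transition that decreases the distance to $y$. Applying (A) to this deterministic refinement shows that the $j$th state and transition from $x$ are Presburger functions of $(x,y,j)$.

Hence there is a fixed $N$ such that the range of $j$ splits into boundedly many intervals of the following kind. On each residue class modulo $N$, the transition is constant and the state is affine in $j$, with slope from a fixed finite set. The trace repeats no state. So each interval is a loop of bounded size together with boundedly many single steps. This proves (B).

### A.3 Finitely many tracks capture all long loops

Assume (B) in this subsection and the next.

**Lemma 5.** *There is a finite set $\mathcal T$ of tracks with the following property. For every type $(w,v)$, every sufficiently long loop of that type contains two consecutive repetitions of $w$ that follow a placement from $\mathcal T$.*

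*Proof.* Take $\mathcal A$ from bounded distortion, with $I\in\mathcal A$. Write the guards using inequalities and congruences. For $A,A'\in\mathcal A$, let $\Phi$ contain these linear forms:

- $\alpha\circ A$, where $\alpha$ is the linear part of a guard inequality;
- the rows of $A-A'$ and of each $A_tA-A'$.

Choose $N\ge2$ so that all entries of each $NA$ are integer multiples of all the moduli. Put

$$\Lambda=\{u\in N\mathbb Z^n:\ \ell(u)=0\text{ for all }\ell\in\Phi\text{ with }\ell(v)=0\}.$$

Then $Nv\in\Lambda$, and only finitely many lattices $\Lambda$ occur.

Work in a proper elementary extension of $(\mathbb Z,+,<)$, and take a loop of type $(w,v)$ with a nonstandard number of repetitions. We find two repetitions following a track whose size, vectors and weights are bounded independently of $(w,v)$. The lemma then follows by transfer. All traces below have standard length, so our uses of flattability also transfer.

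Choose a state $a$ at a repetition boundary, infinitely far from the end, such that $\ell(a)$ is infinite whenever $\ell\in\Phi$ and $\ell(v)\ne0$. Among $|\Phi|+1$ infinitely separated candidates, one will do.

Let $D$ consist of the states at finite distance from some $Aa$. Every trace from $a$ lies in $D$. For $z$ near $Aa$ and $u\in\Lambda$, put $u\cdot z=z+Au$. Each form in $\Phi$ either vanishes on $\Lambda$ or is infinite at $a$. Therefore this action is well defined, preserves guards, and commutes with steps in $D$.

For a lattice $\Lambda'\subseteq\Lambda$, a *lap* is a trace from $a$ to $a+u$ with $0\ne u\in\Lambda'$. The action is free on its states. Indeed, an element fixing one of them also fixes the endpoint, because actions are deterministic.

**Claim.** *For each $\Lambda'$ and $K$ there is $c$ as follows. Every $K$-flat lap can be shortened to a lap of length at most $c$ with $\|u\|\le c$, by deleting repetitions from its loops and translating what follows.*

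Consider a loop of the lap, with difference $v'$, starting near $Aa$. If $v'$ lies in the span of $A\Lambda'$, then $jv'=Au'$ for a bounded $j>0$ and some nonzero $u'\in\Lambda'$. Deleting $j$ repetitions changes the displacement by $-u'$. We can thus leave fewer than $2j$ repetitions and keep the displacement nonzero. Regard these repetitions as single steps. We may also assume that the lap starts with a single step and that one follows each loop.

There are finitely many possible sequences of steps, loop types and matrices. For each, build a deterministic refinement that executes the sequence cyclically. It leaves a loop at the first repetition boundary in $y+\operatorname{span}(A\Lambda')$, where the parameter $y$ is that loop's endpoint. Since $v'$ is outside this span, the refinement executes the successive translates of the lap.

The resulting trace repeats no state. In a deterministic system, such a trace is a prefix of every trace with the same endpoints. So all its finite prefixes are $K'$-flat, with $K'$ independent of the parameters.

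In a long prefix, one loop covers many laps. The first transition of the cycle occurs once per lap, so the lap length divides that loop's period. Hence the lap length is at most $K'$. The loop's difference is a positive multiple of some $Au$, and $u$ is the image of $Au$ under at most $K'$ matrices $A_t$. This bounds $u$ and proves the claim.

Now take a lap through a state $z$. Its two halves stay within a standard distance $\rho$ of the points $Aa$. The refinement imposing this condition, with parameters $a,\rho$, is flattable. So both halves can be made $K$-flat, with $K$ independent of $z$. By the claim, the $\Lambda'$-orbit of $z$ lies on a lap of bounded length. Thus only boundedly many orbits lie on laps.

All displacements of $\Lambda$-laps are collinear. For if $u,u'$ were independent, the states $a+ju$ would give infinitely many orbits on laps for $\Lambda'=\mathbb Z(u+u')$. Let $u_0$ generate the intersection of $\Lambda$ with the common line. It is bounded, since some lap has bounded displacement.

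Let $\Theta$ have as states the $\Lambda$-orbits lying on laps, with the induced edges. It is strongly connected. Choose representatives $y_q$ on laps of bounded length, and put $v_q=u_0\cdot y_q-y_q$.

For an edge, write $f_t(y_q)=u\cdot y_{q'}$. Let $u'$ be the displacement of the chosen lap through $y_{q'}$. There is a trace of bounded length from $a$ to $a+u+u'$. By the claim and collinearity, $u$ is a bounded multiple of $u_0$. Take this multiple as the weight.

We obtain a bounded track with placement $(y_q)$. The trace $w^N$ from $a$ is a lap, so it follows this placement. ∎

Fix this $\mathcal T$. If the period of a loop in $M^{\mathcal T}$ contains a turn, it contains a reset, because the list returns to its former value. By Lemma 5 and (T1), such loops have bounded length for each type. Flattability now gives:

**(∗)** *In each refinement of $M^{\mathcal T}$, reachable states are joined by traces with boundedly many turns.*

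### A.4 From (B) to (C)

A *rail graph* has a Presburger set of vertices $(\lambda,h)\in\mathbb Z^e\times\mathbb Z$, with each fibre an interval. The fibre over $\lambda$ is a *rail*, with edges $(\lambda,h)\to(\lambda,h+1)$. There are also Presburger sets of *marked* and *unmarked switch* edges. A path alternates between switches and *legs*, which are possibly empty paths along rails.

Refinements of a rail graph have parameters, finite memory, and Presburger conditions on the two ends of each edge. They may also change memory silently, since such moves can be folded into adjacent ones.

**Proposition 6.** *Suppose that in each refinement of a rail graph, reachable states are joined by paths with boundedly many marks. Fix $m$ and $l$. Then paths of multiplicity at most $m$, with a mark among any $l$ consecutive switches, have boundedly many switches.*

We first deduce (C). Take a trace of $M^{\mathcal T}$ of multiplicity at most $m$. Replace each maximal turn-free part by a $K$-flat turn-free trace with the same endpoints, staying within its original range of $h$. One $K$ suffices, because the ends of that range can be parameters.

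The new trace has bounded multiplicity. Each replacement does. Moreover, a replacement visits $(\lambda,h)$ only if the original part visited $(\lambda,h')$ with $|h-h'|\le c$. By (T2), this holds for at most $mc(2c+1)$ parts. By unrolling one repetition of each loop, we may separate the loops by single steps.

Form a graph on pairs $(\tau,s)$. Here $s$ is a state of $M^{\mathcal T}$, and $\tau$ is a dummy symbol or a turn-free loop type $(w,v)$ of size at most $K$. A rail edge joins $(\tau,s)$ to $(\tau,s+v)$ when $w$ leads from $s$ to $s+v$. Switches are single steps, with any change of $\tau$. Turns are marked.

Name each maximal chain of rail edges by its least vertex in a definable well-order. This gives Presburger coordinates of the required form. Refinements of this rail graph are simulated by refinements of $M^{\mathcal T}$, so (∗) supplies the hypothesis of Proposition 6. The proposition bounds the number of turns, which proves (C).

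### A.5 Proof of Proposition 6

**Step 1: a minimal dimension.** A *family* is a set of finite paths with unboundedly many switches, for which some $m$ and $l$ work uniformly. Suppose a family exists.

A *plane* is a rational affine subspace. A family is *anchored* in $W$ if all its subpaths with sufficiently many switches meet $W$. Let $d$ be least such that some family is anchored in a finite union of planes of dimension at most $d$. Call a finite union of planes of dimension less than $d$ *small*. By minimality, every family has subpaths with arbitrarily many switches that avoid any given small set.

**Step 2: patterns.** A *pattern* describes a path by a fixed sequence of point variables, joined by legs and switches. It is a conjunction of linear equations, inequalities and congruences on single points and on the two ends of switches.

For a leg, it requires equal rails and either a constant length or nonnegative length. In the latter case the leg is *free*. The conditions ensure that integer solutions are paths, specify the marks, and fix the sign of every coordinate.

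A refinement can follow finitely many patterns, even if the constants in point and switch conditions are parameters. This gives:

**(R)** *Suppose finitely many patterns each contain a mark, and in each the first point determines the last. Then only boundedly many endpoints are reachable from a point by concatenating them, independently of the parameters.*

Indeed, by hypothesis boundedly many patterns suffice to reach each endpoint.

A pattern is *full* if it has solutions in which all inequalities have arbitrarily large slack. Every pattern splits into finitely many full ones. If it is not full, every solution has some slack below a fixed bound. Split into cases fixing that slack, and induct on the number of inequalities.

A *direction* of a pattern $\pi$ is a rational solution of its homogeneous equations. Directions form a vector space $L_\pi$, with maps $\mathrm{in}$ and $\mathrm{out}$ to the first and last points. The *rank* of a point, or of the rail of a leg, is the rank of the corresponding projection of $L_\pi$. A full pattern has a *strict* direction, on which the linear part of every inequality is positive.

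**Step 3: limit words.** A *presented family* has its paths cut into segments that solve finitely many patterns. Each pattern contains a mark and confines its endpoints to planes of dimension at most $d$. The anchored family of Step 1 gives one.

For any presented family, split the patterns into full ones, called *letters*. A word is *admissible* if, for every small set, it describes consecutive segments of some path that avoid that set. Admissible words exist in every length, by Step 1 and finiteness of the alphabet. By compactness there is a bi-infinite, uniformly recurrent word $\omega$ with admissible factors. Call it a *limit word*.

Every point in its letters has rank at least $d$. Adjacent letters meet in the same $d$-dimensional plane, since two distinct such planes have small intersection.

A free leg whose rail has rank less than $d$ is a *slide*. Its ends lie in a plane of dimension exactly $d$ that is parallel to the rails. Add the equations of this plane to the conditions on both ends. The parts of a letter that remain after removing its slides are *links*, possibly single points. Conditions on the ends of a slide belong to the adjacent links. The slide itself keeps only the plane, equality of rails, and nonnegative length.

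Links and slides are called *pieces*. Removing constraints cannot lower ranks. So each link is full, and its points and the rails of its free legs have rank at least $d$. For every piece, $\mathrm{in}$ and $\mathrm{out}$ map onto the $d$-dimensional spaces shared with its neighbours. Hence any direction of a piece extends forwards and backwards.

A piece is *wide* if it has a direction $\kappa$ with $\mathrm{in}\,\kappa=0$ and $\mathrm{out}\,\kappa\ne0$. Slides are wide.

**(W)** *Every limit word contains a wide piece.*

Otherwise (R) applies to its letters. But long admissible words have solutions of bounded multiplicity, and these have unboundedly many distinct segment endpoints.

**Step 4: bumps and rounding.** A sequence of pieces induces a linear relation $E$ between two $d$-dimensional spaces, and $E$ projects onto both. Put $\gamma(E)=\dim E(0)=\dim E^{-1}(0)$. For consecutive relations,

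$$\gamma(E'\circ E)=\gamma(E)+\gamma(E')-\dim\bigl(E(0)\cap E'^{-1}(0)\bigr)\ \ge\ \max(\gamma(E),\gamma(E')).\tag{1}$$

By uniform recurrence, there is $k$ such that all sequences of at least $k$ pieces in $\omega$ have the same, maximal, value of $\gamma$. For two consecutive such sequences, (1) gives $E(0)=E'^{-1}(0)$.

So any direction of a piece with first point zero extends over the next $k$ pieces to end at zero. Extend it by zero elsewhere, and call the result a *bump*.

Choose bumps for a basis of $\ker(\mathrm{in})$ in each piece. Scale them to be integral and divisible by all moduli. Finitely many shapes suffice, and boundedly many bumps affect any point. On a finite factor, eliminating from left to right shows that their restrictions span all directions with first point zero. Rounding the coefficients gives:

**(Z)** *Let $z$ be an integer solution of the equations and congruences of a factor. Every rational solution of the equations with the same first point is within bounded distance of such an integer solution. The bound is independent of the factor.*

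**Step 5: removing slides.** *Every finite factor of $\omega$ has a direction that is strict on each link and has length zero on each slide.*

Let $x_0,\dots,x_j$ be the junctions of its pieces. Let $O_i$ be the set of first points of such directions for the pieces after $x_i$. We prove two assertions by downward induction.

- $O_i$ is a nonempty open cone, defined in its $d$-dimensional space by finitely many inequalities $\ell>0$ with integer coefficients.
- For every $\rho$, all solutions of the factor that avoid a suitable small set have $\ell(x_i)\ge\rho$ for these forms.

Both are trivial for $i=j$. We use the fact that, for $\ell$ nonconstant on a $d$-dimensional plane, the integer points with $|\ell|$ bounded lie in a small set.

For a slide, $O_{i-1}=O_i$. The slide ends with $\ell$ large, and $\ell$ changes by a bounded amount per edge. If the slide avoids a wide enough band around $\ell=0$, it also starts with $\ell$ large.

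For a link, let $P$ be its rational polyhedron with the extra conditions $\ell(x_i)\ge0$. Let $C$ be the recession cone of $P$. By admissibility and induction, each $\ell(x_i)$ is unbounded on $P$. So some element of $C$ makes them all positive. Adding a small multiple of a strict direction makes all inequalities of $C$ strict.

Thus $O_{i-1}$ is the interior of $\mathrm{in}(C)$, and is nonempty. Since $P$ is $C$ plus a polytope, the forms defining $O_{i-1}$ are bounded below at $x_{i-1}$. Avoiding one more small set makes them at least $\rho$. This completes the induction.

**Step 6: deep solutions.** For a link $\pi$ and a set $J$ of its free legs, let $L_{\pi,J}$ consist of the directions with length zero on $J$.

Suppose a point, or the rail of a free leg, has rank less than $d$ on $L_{\pi,J}$. Choose an integer linear form of that point or rail that vanishes on $L_{\pi,J}$ but not on $L_\pi$. Call these finitely many forms *tests*. Let the integer $B$ bound the change that (Z) causes in any slack or test.

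A solution is *$\rho$-deep* if:

- its slides have length at most $2B$;
- its point and switch inequalities have slack at least $\rho$;
- its tests have absolute value at least $\rho$.

We impose no lower bound $\rho$ on leg lengths, because a refinement could not check it.

Every factor of $\omega$ has $\rho$-deep solutions. To see this, take a direction $\delta$ from Step 5. Directions with zero slides project onto each $L_\pi$, so we can perturb $\delta$ to make all tests nonzero. Start with any solution, and add a direction with first point zero that makes all slides have length $B$. Add a large, suitably divisible multiple of $\delta$. The resulting rational solution $y$ has all link slacks and absolute test values at least $\rho+B$. Now apply (Z).

By (W) and uniform recurrence, all factors of some fixed number of letters contain a wide piece. Call them *blocks*. Let $N_\rho$ follow $\rho$-deep solutions of concatenations of blocks whose adjacent planes agree. This is one refinement, with parameter $\rho$.

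**Step 7: suppose some $N_\rho$ has no cycle.** Then its paths have multiplicity bounded by the size of its memory.

For a factor of $\omega$ made of blocks, consider the rational solutions that:

- have the first point of $y$, and slides of length $B$;
- have all link slacks at least $\rho+B$;
- have tests of absolute value at least $\rho+B$, with the same signs as at $y$.

This polyhedron is nonempty. It contains no line, because coordinate signs are fixed. Choose a vertex and round it by (Z). The result is a path of $N_\rho$. Every constraint that was tight at the vertex has a bounded value on this path.

Add equations fixing these values, and the slide lengths, to the patterns of its segments. Only finitely many patterns arise. Longer and longer factors therefore give another presented family.

By (W), its limit word has a wide piece. By Step 4, that word has a nonzero bump. A factor containing the bump occurs in one of our rounded paths. Extended by zero, the bump preserves the first point, the slide lengths, and every constraint tight at the chosen vertex. This is impossible at a vertex.

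**Step 8: suppose every $N_\rho$ has a cycle.** Each cycle passes a block boundary. Keep its first block, and replace the rest by a path with boundedly many marks. This bound is independent of $\rho$.

So one fixed word $\sigma$ of blocks has $\rho$-deep solutions $z=z^{(\rho)}$ with equal endpoints, for unbounded $\rho$. Pass to a subsequence on which each leg has constant length or length tending to infinity. Call these legs *short* and *long*, respectively. Slides are short.

Let $S$ consist of the directions of $\sigma$ with length zero on short legs. Let $U$ be the common space of their first and last points. If $J$ is the set of short free legs of a link, any test chosen for $J$ would be constant along our sequence. Hence no such test exists.

It follows that the pieces still project onto both ends when short legs are frozen. So every point, and the rail of every long leg, has rank at least $d$ on $S$.

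Call a linear map $\theta:U\to S$ *good* if $\mathrm{in}\circ\theta=\mathrm{id}$ and each of these point and rail projections is injective on $\theta(U)$. By the rank bounds, a generic right inverse of $\mathrm{in}$ is good. Put $R=\mathrm{out}\circ\theta$, which is invertible.

*The map $R$ has finite order.* Fix the lengths of the short legs. Using $z$ as a parameter, require each point and each switch pair to lie in the corresponding projection of $z+\theta(U)$. By injectivity, every solution has the form $z+\theta(\delta)$. On a long leg, it is the rail that determines $\delta$. Thus (R) applies to this pattern.

Given $\delta\in U$ and $j$, scale $\delta$ so that $\theta(R^i\delta)$ is integral and divisible by all moduli for $i\le j$. For large $\rho$, the tuples $z+\theta(R^i\delta)$ are consecutive solutions. By (R), the number of distinct $R^i\delta$ is bounded. Every orbit is therefore finite, and $R$ has finite order.

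*No $\kappa\in S$ has $\mathrm{in}\,\kappa=0$ and $\mathrm{out}\,\kappa\ne0$.* Otherwise choose a linear form $\varphi$ on $U$ with $\varphi(\mathrm{out}\,\kappa)=1$. The map $\delta\mapsto\theta(\delta)+\tau\varphi(\delta)\kappa$ is good for all but finitely many rational $\tau$. Its return map has matrix trace $\operatorname{tr}R+\tau$. But a map of finite order has trace at most $d$ in absolute value.

By (1), each piece with its short legs frozen therefore induces a bijection.

Nevertheless, $\sigma$ contains a wide piece. This piece has a direction with first point zero, last point nonzero, and nonnegative length on short legs. For a slide, simply lengthen it. For a link, take a strict direction and subtract an element of $L_{\pi,J}$ with the same first point. If the last point is now zero, add a small multiple of a direction witnessing wideness.

Extend this direction by zero backwards, and through the bijections forwards. We obtain a direction $\kappa$ of $\sigma$ with $u=\mathrm{out}\,\kappa\ne0$. Scale it positively so that $\kappa$ and all $\theta(R^iu)$ are integral and divisible by all moduli.

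Let $q$ be the order of $R$, and concatenate $q$ copies of $\sigma$. Fix the short legs to their lengths in $z+\kappa$ in the first copy, and to their lengths in $z$ in the others. In this pattern the first point determines the last. Starting at the first point of $z$, each repetition adds $R^{q-1}u\ne0$. For large $\rho$, arbitrarily many repetitions are possible. This contradicts (R).

Steps 7 and 8 exhaust the cases. Proposition 6 and Theorem 1 follow. ∎

### A.6 Proof of Theorem 3

We use positional determinacy of parity games with finitely many priorities [15], [16].

*Effectiveness.* By (T2), a round keeps $\lambda$ fixed, has boundedly many positions for each $h$, and changes $h$ by bounded amounts. For Presburger $Z$, its moves and exit conditions are Presburger. The existence of a positional winning strategy is MSO-expressible on this line. Lemma 4 therefore computes $F(Z)$.

*Correctness.* Put $Z_0=\emptyset$ and $Z_{j+1}=F(Z_j)$. Adam wins $G(\mathcal T,K)$ from every $Z_j$, by induction. If the sequence stabilizes, Eve wins outside its limit by winning each round in succession.

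Such a strategy also wins the original game. In a play with infinitely many turns, an odd largest recurring priority would overflow its counter. So $X$ is sound, and the same argument applies to $Y$.

*Termination.* Let $\mathcal T$ witness (C). We first show that $(Z_j)$ stabilizes for every $K$. The *rank* of a position is the least $j$ for which it lies in $Z_j$.

From a position of rank $j\ge2$, let Adam use his winning strategy for target $Z_{j-1}$, and Eve hers for target $Z_{j-2}$. The round must end with a turn into rank $j-1$, since every other outcome has the same winner in both games. All earlier positions have rank $j$.

Repeating this and erasing cycles within rounds gives a simple play with $j-1$ turns. The game has finite memory, so this play projects to a trace of bounded multiplicity. By (C), $j$ is bounded.

Finally, we show that for large $K$ Eve wins $G(\mathcal T,K)$ wherever she wins the original game. Let her follow a positional winning strategy in the original game over $M^{\mathcal T}$.

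An overflow of counter $p$ gives $K+1$ consecutive stretches, each containing a turn and having largest priority $p$. Nonadjacent stretches share no position. Otherwise there would be a cycle consistent with her strategy whose largest priority is odd.

In each stretch, keep one turn and shorten the parts before and after it to simple paths. The result has at least $K+1$ turns and visits each position at most four times. Its projection has multiplicity bounded independently of $K$. By (C), this is impossible for large $K$.

Thus $X$ eventually equals the solution. Likewise $Y$ eventually equals its complement, and Algorithm 1 stops. ∎
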